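\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Optimality of Zipf's law in a model of cross-situational\\ word learning with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Mathematical analyses of cross-situational learning have found that Zipf's law makes a lexicon harder to acquire, whereas experiments suggest that it helps. We prove that a limit on memory can reverse the prediction, and can single out Zipf's law among all frequency distributions. In our model a word is heard with its target meaning and a Poisson number, with mean $C$, of further meanings drawn from the word frequency distribution. Learnt words are permanent and cannot be revised, while all other evidence about meanings occupies a limited memory. With $W$ words, $C$ proportional to $\ln W$ and memory for $W^\lambda$ episodes ($0<\lambda<1$), a simple learner acquires a Zipf lexicon faster, by a power of $W$, than any learner in the model can acquire a uniform one. Our main result is that the largest word entropy learnable from $T$ exposures is $\ln T-C/2-\ln C+\gamma+o(1)$, where $\gamma$ is Euler's constant. Every lexicon attaining it approaches, in total variation, the law $1/(Cw)$ on an explicit range of ranks $w$. This holds when $C$ grows faster than $(\ln\ln T)^2$ but stays below a fixed fraction of both $\ln T$ and $\frac12\ln(T/n)$, with $n$ the number of episodes remembered. For longer memories we find the optimum to leading order.
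\end{abstract}

\section{Introduction}

A child who hears an unfamiliar word usually has several candidates for its meaning. One way to choose between them is to compare different occasions on which the word is used, which is known as cross-situational learning \citep{Siskind1996,Yu2007}. Another is mutual exclusivity, that is, discarding candidates that already have a name \citep{Markman1988}. If only one candidate is left, the word is \emph{fast mapped} from a single exposure. Mathematical models let us ask how these mechanisms perform on lexicons far larger than any that can be taught in a laboratory.

In such models, Zipf's law has appeared as an obstacle. The law states that the frequency of a word is inversely proportional to its rank \citep{Zipf1949}. \citet{Blythe2010} found that it lengthens the time to learn $W$ words by a factor of about $\ln W$ relative to a uniform distribution, and \citet{Vogt2012} found a further slowdown when the competing meanings are also Zipf distributed. \citet{Reisenauer2013} showed that a learner with perfect memory and mutual exclusivity can finish as soon as every word has been heard, but this time still carries the factor $\ln W$. \citet{Holehouse2018} allowed associations to decay, and found that the penalty for independently learnt words then becomes much larger, because rare words are forgotten between uses.

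Experiments point the other way. \citet{Hendrickson2019} found that adults usually learn better when words and meanings are Zipf distributed, and gave evidence that this is because the distribution helps them to disambiguate the other words in a situation. They also remarked that no mathematical analysis predicted an advantage. This leaves two questions. Can Zipf's law speed up the acquisition of an entire large lexicon? If so, does it have any special status among skewed distributions?

Our starting point is a caveat raised by \citet{Holehouse2018}. Their forgetful learner still remembers for ever which meanings it has eliminated, and they suggested that the memory demands of different strategies should be measured in a common way. We therefore charge the learner for every episode from which it retains evidence about meanings, and treat only finished words as free. \citet{Soh2021} have simulated particular learners with a similar division between a limited buffer and a permanent lexicon. Here the learner may manage its memory by any policy. We assume throughout that the target meaning is always present, that finished words cannot be revised, and that meanings occur as competitors in proportion to the frequencies of their words.

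Within this model we answer both questions. We first determine the best possible learning time for an arbitrary frequency distribution, up to factors polynomial in the context size and logarithmic in $W$, under mild conditions on the forgetting rate and the commonest competitor. When the context size grows like $\ln W$ and the memory like $W^\lambda$ with $0<\lambda<1$, the logarithmic penalty for Zipf's law turns into an advantage by a power of $W$. We then ask which lexicon conveys the most information per word, among all those that can be learnt in a given time. For large contexts and short memory, in the range specified in Theorem~\ref{thm:main}, we find this maximum up to a vanishing error. We also show that only Zipf's law attains it, with exponent one and an amplitude fixed by the context size.

Zipf's law has been derived before from optimization principles that concern the costs of communication \citep{Mandelbrot1953,Ferrer2003,Corominas2011}. Here the only constraint on the lexicon is that it be learnable. Our simplest learner is related to peeling decoders for erasure codes, where it is well known that a distribution can be designed to keep the decoder running \citep{Luby2002}. \citet{Liao2024} used peeling to model the learning of equally frequent skills from texts that are presented repeatedly.

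We define the model in Section~\ref{sec:mod} and obtain learning times in Section~\ref{sec:times}. The optimal lexicons are described in Section~\ref{sec:opt}. Section~\ref{sec:human} gives an example at the human scale, and Section~\ref{sec:disco} discusses the assumptions. The proofs are in the appendices.

\section{Modeling word learning with finite memory}
\label{sec:mod}

\subsection{Model definition}

A lexicon consists of $W$ words with frequencies $\phi_1\ge\dots\ge\phi_W>0$ that sum to one. Each word has its own meaning. We give a word and its meaning the same index, although the learner does not know this correspondence.

\emph{Episodes} arrive as a Poisson process of unit rate and are independent. An episode presents word $w$ with probability $\phi_w$, together with a set of meanings. This set contains the target meaning $w$ and the results of a Poisson number, with mean $C\ge1$, of independent draws from $\phi$. Each non-target meaning $m$ is thus present independently with probability
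\begin{equation}
a_m=1-\e^{-C\phi_m}\le C\phi_m\;.
\end{equation}
We call $C$ the context size.

The learner \emph{holds} each episode from the instant it arrives until it is forgotten, after which it cannot be recovered. The learner also makes \emph{entries}, one at a time, each pairing a word with a meaning. A meaning is \emph{assigned} once it appears in an entry. Decisions may be random and may be tailored to $\phi$ and $C$, but may not anticipate future episodes. Given a forgetting rate $\kappa\in(0,\infty]$, we call a learner \emph{admissible} if it satisfies three conditions.

\begin{enumerate}
\item[(L1)] \emph{Memory is finite.} Let $N(t)$ be the number of word--meaning associations held at time $t$, that is, the sum of the sizes of the held sets. With angle brackets denoting expectation,
\begin{equation}
\label{load}
\Big\langle\int_0^t N(t')\,\dd t'\Big\rangle\le\frac{(1+C)\,t}{\kappa}\quad\mbox{for all }t\;.
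\end{equation}

\item[(L2)] \emph{Entries are final.} Each word is entered at most once. The entry is made from a held episode of that word, and uses one of the meanings in that episode.

\item[(L3)] \emph{Forgotten evidence cannot be used.} Call a meaning in a held episode \emph{fresh} if it is unassigned and has not yet appeared in any other episode held at the same time as this one. Condition on the history of episodes, forgetting and entries, and on an entry now being made from this episode. Then all its fresh meanings are equally likely to be entered.
\end{enumerate}

Condition (L1) allows the equivalent of $1/\kappa$ episodes on average. It is met by any forgetting curve with mean lifetime $1/\kappa$, and it also permits selective retention and rehearsal.

Condition (L3) holds whenever the learner's rules are unchanged by renaming the meanings, and its internal state refers to a meaning only while that meaning is assigned or belongs to a held episode. Indeed, exchanging two fresh meanings then changes neither the state just before their episode arrived nor any input from then on. Associative learners, chains of inference by mutual exclusivity and hypothesis testers \citep{Trueswell2013} are therefore included, provided they are charged for the episodes that support their unfinished words.

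All our upper bounds on learning times use one simple rule. The \emph{passive learner} forgets each episode independently at rate $\kappa$. It enters a word as soon as it holds at least one episode of that word and only one unassigned meaning is common to all such episodes. It is admissible and never errs. When $\kappa=\infty$ it sees only the current episode, and we call it the \emph{fast mapper}. The fast mapper is admissible for every $\kappa$.

\subsection{Lexicon learning time}

We adopt the criterion of \citet{Blythe2010} and \citet{Holehouse2018}. Fix $\epsilon\in(0,\frac12]$. A learner \emph{learns the lexicon in time $T$} if, with probability at least $1-\epsilon$, all $W$ words have correct entries by time $T$. The lexicon is \emph{learnable in time $T$} if some admissible learner does so, and $t^\star$ is the infimum of such $T$. Since every word must be heard, learnability implies
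\begin{equation}
\label{heard}
T\ge\frac{\ln2}{\phi_w}\quad\mbox{for every }w\;.
\end{equation}

\section{Learning times with finite memory}
\label{sec:times}

\subsection{Two basic estimates}

If the unlearnt words have total frequency $V$, an episode is free of unassigned competitors with probability about $\e^{-CV}$. This factor is the same for all words. The fast mapper therefore behaves like a learner who acquires each word on first hearing it, but whose clock runs slowly while $V$ is large.

To make this precise, let $X_w$ be independent exponential variables with rates $\phi_w$, let $X_{\max}$ be their maximum, and put
\begin{equation}
Y(s)=\sum_w\phi_w\ind{X_w>s}\;,\qquad U(s)=\langle Y(s)\rangle=\sum_w\phi_w\e^{-\phi_ws}\;.
\end{equation}
We write $Y_p$ and $U_p$ for the same sums restricted to words with $\phi_w\le p$.

\begin{lemma}
\label{lem:up}
The time at which the fast mapper completes the lexicon is stochastically at most $\int_0^{X_{\max}}\e^{CY(s)}\,\dd s$.
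\end{lemma}

The second estimate says that no admissible learner does appreciably better on words that are too rare to recur while they are remembered.

\begin{lemma}
\label{lem:low}
Suppose that a lexicon is learnable in time $T$. Let $0<p\le1$ and put $\delta=36\sqrt p+64C^2p^2T/\kappa$. Then
\begin{equation}
\label{necessary}
\int_0^\infty \e^{C(U_p(s)-\delta)}\,\ind{U_p(s)>\delta}\,\dd s\le T\;.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\subsection{Arbitrary word distributions}

Let $S_w=\sum_{v\ge w}\phi_v$ be the share of speech taken up by words of rank $w$ and beyond. Once the commoner words are known, there are two ways to learn word $w$. The learner can wait for an unambiguous episode, which takes a time of about $\e^{CS_w}/\phi_w$. Alternatively it can wait until two episodes of $w$ are held together, which takes a time of about $(1+\kappa/\phi_w)/\phi_w$. This suggests the quantity
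\begin{equation}
\label{Theta}
\Theta=\max_w\frac1{\phi_w}\min\Big\{\e^{CS_w},\;1+\frac\kappa{\phi_w}\Big\}\;.
\end{equation}

\begin{theorem}
\label{thm:general}
There is an absolute constant $K$ such that $t^\star\ge\Theta/(KC^3)$ for every lexicon whenever $\kappa\le1$. If $\kappa\le C^{-3}$ and $a_1\le a<1$, the passive learner learns the lexicon in time $K_aC^3\,\Theta\ln(W/\epsilon)$, where $K_a$ depends only on $a$.
\end{theorem}

Under these conditions, no way of managing memory or drawing inferences improves on the passive learner by more than a factor of order $C^6\ln(W/\epsilon)$.

\subsection{Uniform and Zipf word distributions}

We now take $\phi_w\propto w^{-\alpha}$. The uniform distribution has $\alpha=0$. Zipf's law has $\alpha=1$, that is, $\phi_w=1/(Zw)$ with $Z=\sum_{w\le W}1/w$. The distribution of competing meanings changes along with that of the words.

\begin{theorem}
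\label{thm:power}
Let $W\to\infty$.
\begin{enumerate}
\item[(a)] Let $C=c\ln W$ and $1/\kappa=W^\lambda$, with $c>0$, $0<\lambda<1$ and $\alpha$ fixed. Then
\begin{equation}
\label{exponents}
\frac{\ln t^\star}{\ln W}\to
\begin{cases}
1+\min\{c,\,1-\lambda\} & \mbox{if } 0\le\alpha<1\;,\\[2pt]
1+(1-\lambda)\max\big\{0,\frac{c-1}{c+1}\big\} & \mbox{if }\alpha=1\;,
\end{cases}
\end{equation}
and the passive learner attains these exponents. If $\alpha>1$, then $t^\star\ge W^\alpha\ln2$.
\item[(b)] Let $\alpha=1$ and $1\le C\le cZ$ with $c<1$ fixed. The fast mapper learns the lexicon in time $(1+o(1))ZW\ln W$, which is asymptotically the time needed to hear every word once.
\end{enumerate}
\end{theorem}

The second exponent in (\ref{exponents}) is strictly smaller than the first for every $c$ and $\lambda$. For example, with $c=1$ and small $\lambda$, a Zipf lexicon takes nearly linear time and a uniform lexicon nearly quadratic time. When $c\le1$, Zipf's exponent is the only fixed $\alpha\ge0$ that gives $t^\star=W^{1+o(1)}$. Part (b) shows that for small enough contexts the maximal efficiency found by \citet{Reisenauer2013} requires no memory of past episodes. Theorems~\ref{thm:general} and~\ref{thm:power} are proved in Appendix~\ref{app:times}.

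\section{Optimal lexicons}
\label{sec:opt}

A lexicon can always be made easy to learn by giving it very few words, but it then conveys little. We measure the information conveyed per word by the entropy $H=\sum_w\phi_w\ln(1/\phi_w)$. For given $C$ and $\kappa$, let $H^\star(T)$ be the supremum of $H$ over all lexicons learnable in time $T$, of any size and with any frequencies. We set $\phi_w=S_w=0$ for $w>W$.

\subsection{Short memory}

\begin{theorem}
\label{thm:main}
Fix $\eta\in(0,1)$. Let $T\to\infty$, with $C$ and $\kappa\in(0,\infty]$ depending on $T$ in such a way that
\begin{equation}
\label{regime}
\frac{C}{(\ln\ln T)^2}\to\infty\quad\mbox{and}\quad C\le(1-\eta)\min\Big\{\ln T,\;\frac12\ln(\kappa T)\Big\}\;.
\end{equation}
\begin{enumerate}
\item[(a)] With $\gamma=0.577\ldots$ denoting Euler's constant,
\begin{equation}
\label{capacity}
H^\star(T)=\ln T-\frac C2-\ln C+\gamma+o(1)\;.
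\end{equation}
This value is attained by lexicons that the fast mapper learns in time $T$.
\item[(b)] Let $w_0=T\e^{-C}/C^2$, and let $\psi_w=1/(Cw)$ for $w_0\le w\le w_0\e^C$ and $\psi_w=0$ otherwise. Any lexicons that are learnable in time $T$ and have $H\ge H^\star(T)-o(1)$ satisfy
\begin{equation}
\label{zipf}
\sum_{w\ge1}|\phi_w-\psi_w|\to0\;.
\end{equation}
\item[(c)] A uniform lexicon that is learnable in time $T$ has $H\le\ln T-C+\ln C+o(1)$.
\end{enumerate}
\end{theorem}

No functional form for the frequencies is assumed in part (b): the exponent and the amplitude both follow from optimality. Comparing (a) with (c), we see that to leading order Zipf's law loses at most half as much entropy to referential uncertainty as a uniform lexicon does.

The reason for the result can be described informally. By Lemmas~\ref{lem:up} and~\ref{lem:low}, the learning time is close to the integral of $s\,\e^{CU(s)}$ with respect to $\ln s$, which is convex in $U$. The entropy turns out to be linear in $U$. At the optimum, $s\,\e^{CU(s)}$ is therefore constant, so that the learner spends equal time on each octave of word frequency. This requires $U$ to fall by $1/C$ for each unit of $\ln s$, which is what Zipf's law achieves. The proof in Appendix~\ref{app:main} makes this precise, and uses a Tauberian theorem to recover the individual frequencies from $U$.

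\subsection{Longer memory}

If $C$ exceeds $\frac12\ln(\kappa T)$, it becomes worthwhile to learn the commonest words by comparing episodes. We can then identify the optimum to leading order.

\begin{theorem}
\label{thm:long}
Let $T\to\infty$ with $C=c\ln T$ and $1/\kappa=T^\lambda$, where $c>0$ and $0<\lambda<1$ are fixed. Put $\ell=\min\{c,(1-\lambda)/2\}$. Then
\begin{equation}
H^\star(T)=\Big(1-\ell+\frac{\ell^2}{2c}+o(1)\Big)\ln T\;,
\end{equation}
and this value is attained with the passive learner. Define $f(x)=1$ for $0<x<1-\ell$ and $f(x)=(1-x)/c$ for $1-\ell<x<1$. For each such $x$, every lexicon learnable in time $T$ has $S_{\lceil T^x\rceil}\le f(x)+o(1)$. If also $H\ge H^\star(T)-o(\ln T)$, then $S_{\lceil T^x\rceil}\to f(x)$.
\end{theorem}

When $c>(1-\lambda)/2$, an optimal lexicon thus has a core of roughly $\sqrt{T/\kappa}$ words that carries a share $1-\ell/c$ of speech. The remainder is spread evenly over the logarithm of rank with density $1/C$, which is the cumulative form of Zipf's law. We do not claim the finer statement (\ref{zipf}) in this regime. Note that the same profile maximizes the share of speech beyond rank $T^x$ for all $x$ at once, so its optimality does not depend on choosing entropy as the objective. The proof is in Appendix~\ref{app:long}.

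\section{Human-scale lexicons}
\label{sec:human}

The fast mapper can also be analyzed at finite size. Take $W=60{,}000$ and $C=11$. In Appendix~\ref{app:numbers} we show that its mean completion time is less than $2\times10^7$ exposures for a Zipf lexicon, and more than $3.2\times10^8$ for a uniform one. \citet{Holehouse2018} use $3.16\times10^7$ and $1.42\times10^8$ as low and middle estimates of the number of words heard in eighteen years. On average, then, a learner who retains nothing but finished words completes the Zipf lexicon within the low estimate, while needing more than twice the middle estimate for the uniform one.

At this size we expect the advantage to require a short memory. For a uniform lexicon, the time to learn by repetition in (\ref{Theta}) is about $\kappa W^2$, which falls below $2\times10^7$ once a few hundred episodes are held. This last comparison ignores the factors in Theorem~\ref{thm:general} and is only indicative.

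\section{Discussion}
\label{sec:disco}

Zipf's law has two opposing effects on word learning. It makes most words rare, and it supplies a sequence of commoner words, each of which removes some ambiguity from those that follow. A learner with ample memory has little need of the second effect, and so mainly suffers from the first. When unresolved evidence is costly to keep, the second effect can dominate. This is the kind of mechanism proposed by \citet{Hendrickson2019}. Our results show that it extends to entire lexicons, and that in the regime (\ref{regime}) Zipf's law is the only asymptotically optimal way of exploiting it. They suggest that the experimental advantage should grow when contexts are made larger or earlier trials are made harder to recall.

Several assumptions matter. First, competitors are drawn from the word frequency distribution. The inverse square-root distribution of \citet{Holehouse2018} places much more weight on rare meanings and is not covered. Second, the factor $\e^{-CV}$ comes from meanings being inferred independently. If a fixed fraction of episodes were unambiguous, a uniform lexicon would face no comparable barrier. Third, entries are final. A learner who could keep a revisable guess for every word indefinitely would be holding evidence from about $W$ episodes, which is more memory than we have allowed in Theorem~\ref{thm:power}(a). Finally, the target is always present. If it could be absent, fast mapping would produce errors and some way of revising entries would be needed.

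Theorem~\ref{thm:main} is asymptotic and concerns ranks above $w_0$, so it does not determine the frequencies of the very commonest words. It also identifies an optimum without providing a process that leads there. It would be interesting to know whether repeated transmission between forgetful learners, together with a pressure to coin new words, drives a lexicon towards it.

\appendix

\section{Calculating learning times: the basic estimates}
\label{app:basic}

\subsection{The fast mapper}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Consider a slower process, which learns $w$ from an episode of $w$ only if every Poisson draw in that episode is a meaning it has already learnt. In particular, a repeated draw of the target spoils the episode. By induction on episodes, the fast mapper knows every word that this process knows.

The slower process is a Markov chain in which each unlearnt word $w$ is learnt at rate $\phi_w\e^{-CV}$, where $V$ is the total frequency of the unlearnt words. It is obtained from the chain with rates $\phi_w$ by multiplying each holding time by $\e^{CV}$. In the latter chain $w$ is learnt at time $X_w$, and $V=Y(s)$ at time $s$. Summing the holding times gives the stated integral.
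\end{proof}

We will also need the fluctuation bound
\begin{equation}
\label{fluct}
\Big\langle\sup_{s\ge0}|Y_p(s)-U_p(s)|\Big\rangle\le4\sqrt p\;.
\end{equation}
By symmetrization, the left side is at most twice the mean of $\sup_s|\sum_{\phi_w\le p}\pm\phi_w\ind{X_w>s}|$, with independent fair signs. Given the $X_w$, this supremum is the largest absolute partial sum of the terms $\pm\phi_w$ taken in a fixed order. Doob's inequality bounds its second moment by $4\sum_{\phi_w\le p}\phi_w^2\le4p$, which gives (\ref{fluct}).

\subsection{Arbitrary learners}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Fix an admissible learner that learns the lexicon in time $T$. Call a word or meaning \emph{rare} if its frequency is at most $p$, and let $V(t)$ be the total frequency of the rare meanings that are unassigned at time $t$. We consider three ways in which a rare word might be learnt, and then show that there are no others.

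\emph{Collisions.} A collision is a pair of episodes that share a rare meaning, one of which arrives by time $T$ while the other is held. A new episode contains any given rare meaning with probability at most $(1+C)p$. Collisions therefore accumulate at a rate of at most $(1+C)pN(t^-)$, and by (\ref{load}) their expected number is at most $4C^2pT/\kappa$. Call a rare word \emph{lucky} if one of its episodes belongs to a collision. Each collision adds at most $2p$ to the total frequency of lucky words. By Markov's inequality, this total is at most $64C^2p^2T/\kappa$ except with probability $1/8$.

\emph{Guesses.} An entry is a guess if the target and at least one other meaning are fresh in the episode from which it is made. By (L3), each guess is correct with conditional probability at most $1/2$. The probability that four guesses are made and the first four are all correct is thus at most $1/16$.

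\emph{Clear episodes.} An episode of a rare word $w$ is clear if all its rare non-target meanings were assigned before it arrived. Given the past, such episodes arrive at a rate of at most $\phi_w\e^{-C(V(t^-)-p)}$. On an enlarged probability space, add fictitious arrivals by thinning independent Poisson processes, so that the rate is exactly this value. The resulting counting process has compensator $\phi_w\tau(t)$, where
\begin{equation}
\tau(t)=\int_0^t\e^{-C(V(t')-p)}\,\dd t'\;.
\end{equation}
We now use the multivariate time-change theorem \citep{Meyer1971,Brown1988}. It states that counting processes with no simultaneous jumps, whose compensators in a common filtration are continuous and tend to infinity, become independent unit-rate Poisson processes when each is timed by its own compensator. Hence the values of $\tau$ at the first arrivals are independent exponential variables with rates $\phi_w$, which we take to be the $X_w$. If $X_w>\tau(t)$, then $w$ has had no clear episode by time $t$. By (\ref{fluct}), $\sup_s|Y_p(s)-U_p(s)|\le32\sqrt p$ except with probability $1/8$.

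The three exceptional probabilities sum to less than $1/2$. There is therefore an outcome on which none of the exceptions occurs and all words are correctly entered by time $T$. Fix such an outcome. It contains at most three guesses.

Suppose that a rare word $w$ is not lucky, and is entered from an episode that is not clear. Then this episode contains a rare meaning $m\ne w$ that was unassigned on its arrival. As the episode belongs to no collision, neither $m$ nor $w$ appears in another episode held together with it up to time $T$. In particular, no episode of word $m$ is held together with it. Since all entries are correct, (L2) shows that the meanings $m$ and $w$ are both still unassigned when word $w$ is entered. Both are fresh, so the entry is a guess.

Consequently, a rare word with $X_w>\tau(t)$ is unlearnt at time $t\le T$ unless it is lucky or guessed. This gives
\begin{equation}
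\label{Vbound}
V(t)-p\;\ge\; Y_p(\tau(t))-64C^2p^2T/\kappa-4p\;\ge\; U_p(\tau(t))-\delta\qquad(0\le t\le T)\;.
\end{equation}
Changing variables to $s=\tau(t)$, we obtain
\begin{equation}
T=\int_0^{\tau(T)}\e^{C(V(\tau^{-1}(s))-p)}\,\dd s\ge\int_0^{\tau(T)}\e^{C(U_p(s)-\delta)}\,\dd s\;.
\end{equation}
Finally $V(T)=0$, so (\ref{Vbound}) implies $U_p(s)\le\delta$ for all $s\ge\tau(T)$. This proves (\ref{necessary}).
\end{proof}

\section{Calculating learning times: general and specific distributions}
\label{app:times}

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Lower bound.} Suppose that the lexicon is learnable in time $T$, and fix $w$. We show that the term for $w$ in (\ref{Theta}) is $O(C^3T)$. This follows directly from (\ref{heard}) and $\kappa\le1$ in each of the three cases
\begin{equation}
\phi_w>(72C)^{-2}\;,\qquad S_w\le2/C\;,\qquad T>\kappa/(128C^3\phi_w^2)\;.
\end{equation}
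If none of these holds, apply Lemma~\ref{lem:low} with $p=\phi_w$, for which $\delta\le1/C$. For $s\le1/(C\phi_w)$ we have $U_p(s)\ge S_w\e^{-1/C}\ge S_w-1/C>\delta$. Hence $T\ge\e^{CS_w-2}/(C\phi_w)$, which suffices.

\emph{Upper bound.} Divide the words into at most $2C$ blocks according to the value of $\lfloor CS_w\rfloor$, ordered from commonest to rarest. The words that precede $w$ within its block have total frequency less than $1/C$. Suppose that all blocks before that of $w$ have been learnt. We claim that, whatever the history, $w$ is learnt with probability at least $1/2$ within a further time $O_a(C^2\Theta)$. Holding additional episodes or assigning additional meanings never hinders the passive learner, so we may consider only new episodes.

The unassigned meanings have total frequency at most $S_w+1/C$. Episodes of $w$ with no unassigned competitor therefore arrive at a rate of at least $\phi_w\e^{-CS_w-1}$, and a time $O(\e^{CS_w}/\phi_w)$ suffices.

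For a second bound, divide time into intervals of length $h\le1/\kappa$. The number of episodes of $w$ that arrive in an interval and are still held at its end is Poisson, with mean between $\phi_wh/\e$ and $\phi_wh$.

If $\phi_w\le1/(2C^2)$, take $h=\min\{1/\kappa,1/\phi_w\}$. There are then at least two such episodes with probability of order $(\phi_wh)^2$. Two episodes share none of the meanings that precede $w$ in its block with probability at least $1/\e$. Independently, they share no meaning $m>w$ with probability at least $1-\sum_{m>w}a_m^2\ge1-C^2\phi_w\ge1/2$. When all this happens, $w$ is learnt. Since the intervals are independent, a time of order $1/(\phi_w^2h)\le(1+\kappa/\phi_w)/\phi_w$ suffices. Together with the first bound, this proves the claim for such words.

If $\phi_w>1/(2C^2)$, take $h=C^3$, so that the Poisson mean is at least $C/(2\e)$. Let $n=1+\lceil\ln(2C)/\ln(1/a)\rceil$. The probability that $n$ episodes have a common non-target meaning is at most $\sum_ma_m^n\le Ca^{n-1}\le1/2$. The probability of holding at least $n$ episodes is bounded below by a positive constant depending only on $a$, because $n$ grows logarithmically in $C$ and the mean grows at least linearly. A time $O_a(C^3)$ therefore suffices. This is $O_a(C^2\Theta)$, since $\Theta\ge1/\phi_1\ge C/\ln\frac1{1-a}$. The claim follows.

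Now allow $\lceil\log_2(W/\epsilon)\rceil$ such periods for each block in turn. Given that the earlier blocks were completed, each word is missed with probability at most $\epsilon/W$. A union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

(a) The case $\alpha>1$ follows from (\ref{heard}). For $\alpha\le1$, $C\phi_1$ is bounded and $\kappa\le C^{-3}$ for large $W$, so Theorem~\ref{thm:general} gives $t^\star=W^{o(1)}\Theta$, attained by the passive learner.

If $\alpha<1$, every word has $1/\phi_w=O(W)$, while $w=\lceil W/\ln W\rceil$ has $1/\phi_w=W^{1-o(1)}$ and $S_w\to1$. Thus $\Theta=W^{1+\min\{c,1-\lambda\}+o(1)}$.

If $\alpha=1$ and $w=W^x$, then $1/\phi_w=W^{x+o(1)}$ and $\e^{CS_w}=W^{c(1-x)+o(1)}$, uniformly in $x$. The exponent of $\Theta$ is therefore
\begin{equation}
\max_{0\le x\le1}\Big[x+\min\big\{c(1-x),\;\max\{0,x-\lambda\}\big\}\Big]\;.
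\end{equation}
For $c\le1$ this equals $1$. For $c>1$ the maximum is at $x=(c+\lambda)/(c+1)$, and equals $1+(1-\lambda)(c-1)/(c+1)$.

(b) The integral in Lemma~\ref{lem:up} equals $X_{\max}+\Delta$, where $\Delta=\int_0^\infty(\e^{CY(s)}-1)\,\dd s$. Put $z=s/(ZW)$. Independence and the inequality $\e^{c/w}-1\le c/w+1/w^2$ give
\begin{equation}
\label{mgf}
\big\langle\e^{CY(s)}\big\rangle=\prod_w\Big[1+(\e^{C\phi_w}-1)\e^{-\phi_ws}\Big]\le\exp\sum_{w=1}^W\Big(\frac cw+\frac1{w^2}\Big)\e^{-zW/w}\;.
\end{equation}
For $z\le1$, split the sum at $w=zW$ and use $\e^{-u}\le\min\{1,1/u\}$ to obtain $\sum_ww^{-1}\e^{-zW/w}\le2+\ln(1/z)$. Then (\ref{mgf}) is at most $\e^4z^{-c}$. For $z\ge1$ we have $w^{-1}\e^{-zW/w}\le\e^{-z}/W$, so (\ref{mgf}) is at most $\exp(2\e^{-z})\le1+4\e^{-z}$. Hence $\langle\Delta\rangle\le ZW[\e^4/(1-c)+2]$.

With probability at least $1-\epsilon$, both $X_{\max}\le ZW\ln(2W/\epsilon)$ and $\Delta\le2\langle\Delta\rangle/\epsilon$. This gives the stated learning time. Conversely, fix $\theta\in(0,1)$. At time $(1-\theta)ZW\ln W$, each word with $w\ge(1-\theta/2)W$ is independently unheard with probability at least $W^{-(1-\theta)/(1-\theta/2)}$. The probability that all have been heard therefore tends to zero. \qed

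\subsection{The numerical example}
\label{app:numbers}

Here and in Appendix~\ref{app:main} we use a standard identity for the exponential integral,
\begin{equation}
\label{E1}
E_1(z)=\int_z^\infty\frac{\e^{-v}}v\,\dd v=-\gamma-\ln z+\int_0^z\frac{1-\e^{-v}}{v}\,\dd v\le-\gamma-\ln z+z\;.
\end{equation}
Let $W=60{,}000$ and $C=11$. For a uniform lexicon, the fast mapper's mean completion time is
\begin{equation}
\sum_{n=1}^W\frac Wn\,\e^{C(n-1)/W}\ge\frac{\e^C-1}{\e^{C/W}-1}>3.2\times10^8\;.
\end{equation}

For a Zipf lexicon, $C<Z<11.58$ and $\langle X_{\max}\rangle\le Z^2W<8.1\times10^6$. We bound $\langle\Delta\rangle$ in three ranges. The range $z\le3/W$ contributes at most $3Z\e^C<2.1\times10^6$, and the range $z\ge1$ at most $4ZW/\e<1.1\times10^6$. In between, put $A=zW\ge3$. Each of the two sums in (\ref{mgf}) has a unimodal summand, and so is at most its integral plus the maximum of that summand. The exponent is then at most
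\begin{equation}
E_1(z)+\frac1{\e A}+\frac1A+\frac4{\e^2A^2}\le E_1(z)+\ln1.7\;.
\end{equation}
By (\ref{E1}), this range contributes at most $1.7\,\e^{-\gamma}ZW[\ln(W/3)+2]<8\times10^6$. The total is less than $2\times10^7$.

\section{Optimal lexicons: short memory}
\label{app:main}

This appendix proves Theorem~\ref{thm:main}. Put
\begin{equation}
s_0=Cw_0=\frac{T\e^{-C}}C\;,\qquad H_0=\ln s_0+\frac C2+\gamma\;,
\end{equation}
so that (\ref{capacity}) reads $H^\star(T)=H_0+o(1)$.

\subsection{Upper bound on the entropy}

Take any lexicon that is learnable in time $T$, and define
\begin{equation}
F(x)=U(s_0\e^x)\;,\qquad y(x)=CF(x)+x-C\;.
\end{equation}
Draw a word $w$ from $\phi$, independently of the exponential variables. Then $\ln(X_w/s_0)$ exceeds $x$ with probability $F(x)$. Its mean is $H-\gamma-\ln s_0$, because the logarithm of a unit exponential variable has mean $-\gamma$. This mean is at most $\int_0^\infty F$, so
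\begin{equation}
\label{Hlinear}
H\le H_0+\frac1C\int_0^Cy(x)\,\dd x+\int_C^\infty F(x)\,\dd x\;.
\end{equation}

Apply Lemma~\ref{lem:low} with $p=C/s_0=C^2\e^C/T$, which tends to zero. By (\ref{regime}),
\begin{equation}
\delta=36\,C\sqrt{\e^C/T}+64\,C^6\e^{2C}/(\kappa T)=o(1/C)\;.
\end{equation}
For $s\ge s_0$ we have $0\le U(s)-U_p(s)\le\e^{-ps}\le\e^{-C}$. Put $\delta'=\delta+\e^{-C}=o(1/C)$. Substituting $s=s_0\e^x$ in (\ref{necessary}) gives
\begin{equation}
\label{budget}
\frac1C\int_0^\infty\e^{y(x)}\,\ind{F(x)>\delta'}\,\dd x\le\e^{C\delta'}\;.
\end{equation}

We first show that the last term of (\ref{Hlinear}) vanishes. Let $x_1=C+1+\ln C$. If $x\ge C$ and $F(x)>\delta'$, restrict (\ref{budget}) to $[x-1,x]$ and use the fact that $F$ is decreasing. This yields $F(x)\le\delta'+(x_1-x)/C$. It follows that $\int_C^{x_1}F=o(1)$ and $F(x_1)\le\delta'$. Since $s_0\e^{x_1}=\e T$, we then have $U(s)\le\delta'\e^{-\phi_W(s-\e T)}$ for $s\ge\e T$. By (\ref{heard}),
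\begin{equation}
\int_{x_1}^\infty F(x)\,\dd x=\int_{\e T}^\infty U(s)\frac{\dd s}s\le\frac{\delta'}{\e T\phi_W}\le\delta'\;.
\end{equation}

Next, wherever $F(x)\le\delta'$ we have $\e^{y(x)}\le\e^{C\delta'}\e^{x-C}$. Together with (\ref{budget}), this gives $C^{-1}\int_0^C\e^y\le1+o(1)$. Substituting into (\ref{Hlinear}), we arrive at
\begin{equation}
\label{deficit}
H\le H_0-\frac1C\int_0^C\big(\e^{y(x)}-1-y(x)\big)\,\dd x+o(1)\;,
\end{equation}
where the error does not depend on the lexicon. The integrand is nonnegative, so $H^\star(T)\le H_0+o(1)$.

For part (c), we may assume $W\ge CT\e^{-C}$, since otherwise there is nothing to prove. Then $1/W\le p$ and $U_p(s)=\e^{-s/W}$. For $s\le W$ this is at least $\max\{1-s/W,1/\e\}$. Hence (\ref{necessary}) gives $T\ge\e^{-C\delta}W(\e^C-1)/C$, which is the required bound on $H=\ln W$.

\subsection{Attaining the bound}

We use Zipf's law with a floor on the frequencies, so that every word is heard in time. Fix $\theta>0$ and put
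\begin{equation}
j_0=\lceil\e^{\gamma-\theta}w_0\rceil\;,\qquad J=\Big\lfloor\frac T{C\ln^2T}\Big\rfloor\;,\qquad B=C-\ln\frac J{j_0}=2\ln\ln T-\ln C+O(1)\;.
\end{equation}
By (\ref{regime}), $j_0\to\infty$, $B\to\infty$ and $B^2=o(C)$. For each integer $j$ with $j_0\le j<J$, include a word of frequency $C^{-1}\ln(1+1/j)$. These frequencies sum to $1-B/C$. Divide the remaining $B/C$ equally among $\lceil BJ\rceil$ further words.

A word can be drawn from this distribution by choosing $u$ uniformly in $[0,C]$. If $u<C-B$ we take the word $j=\lfloor j_0\e^u\rfloor$, and otherwise one of the further words at random. Uniformly in $u$, its frequency satisfies
\begin{equation}
\label{token}
1/\phi=(1+o(1))\,Cj_0\,\e^{\min\{u,\,C-B\}}\;.
\end{equation}
Hence
\begin{equation}
H=\ln(Cj_0)+\frac C2-\frac{B^2}{2C}+o(1)=H_0-\theta+o(1)\;.
\end{equation}

By (\ref{token}) we also have $1/\phi\le A\e^{u-C}$ for some $A=(1+o(1))\e^{\gamma-\theta}T/C$. Therefore
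\begin{equation}
CU(s)\le\int_0^C\exp\Big(-\frac sA\,\e^{C-u}\Big)\dd u\le E_1(s/A)\;.
\end{equation}
Use $U\le1$ for $s\le A\e^{-C}$, and (\ref{E1}) for $A\e^{-C}\le s\le A$. For $s\ge A$ use $E_1(s/A)\le1/\e<\ln2$. This gives
\begin{equation}
\int_0^{X_{\max}}\e^{CU(s)}\,\dd s\le A+A\e^{-\gamma}(C+2)+2X_{\max}=(\e^{-\theta}+o(1))\,T+2X_{\max}\;.
\end{equation}

Every frequency is at least $(1-o(1))(\ln T)^2/T$. So there are at most $T$ words, and by a union bound $X_{\max}\le2T/\ln T$ with probability tending to one. The largest frequency is $O(1/s_0)=o(C^{-2})$, so (\ref{fluct}) shows that $C\sup_s|Y(s)-U(s)|\to0$ in probability. By Lemma~\ref{lem:up}, the fast mapper finishes by time $T$ with probability tending to one. Letting $\theta\to0$ sufficiently slowly completes the proof of part (a).

\subsection{Identifying the optimal frequencies}

Suppose now that $H\ge H_0-o(1)$ for a family of learnable lexicons. For each $\theta>0$ there is a constant $K_\theta$ such that $|y|\le\theta+K_\theta(\e^y-1-y)$ for all real $y$. Thus (\ref{deficit}) implies
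\begin{equation}
\label{ysmall}
\int_0^C|y(x)|\,\dd x=o(C)\;.
\end{equation}

Let $x_w=-\ln(s_0\phi_w)$, with $x_w=\infty$ for $w>W$. Let $\mu$ be the measure of total mass $C$ that places mass $C\phi_w$ at $x_w$ for each $w\le W$. Then $CF$ is the convolution $G*\mu$, where $G(u)=\exp(-\e^u)$. To undo this smoothing, consider the set $\mathcal K$ of functions $k\in L^1(\mathbb R)$ for which
\begin{equation}
\Big\|\,k*\mu-\Big(\int k\Big)\mathbf 1_{[0,C]}\Big\|_1=o(C)\;.
\end{equation}
This is a linear subspace. It is closed because $\|k*\mu\|_1\le C\|k\|_1$. It is invariant under translations because a fixed shift changes $\mathbf 1_{[0,C]}$ by $O(1)$ in norm.

For fixed $h>0$, the function $k_h(u)=G(u)-G(u+h)$ is nonnegative and has integral $h$. Moreover,
\begin{equation}
(k_h*\mu)(x)=h+y(x)-y(x+h)\;.
\end{equation}
By (\ref{ysmall}), this differs from $h$ by $o(C)$ in $L^1[0,C-h]$. As it is nonnegative with total integral $hC$, its integral outside that interval is also $o(C)$. Hence $k_h\in\mathcal K$. Its Fourier transform is
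\begin{equation}
\int k_h(u)\,\e^{-i\omega u}\,\dd u=\Gamma(1-i\omega)\int_0^h\e^{i\omega v}\,\dd v\;,
\end{equation}
where $\Gamma$ is Euler's gamma function. For each real $\omega$, this is nonzero for some $h$.

Wiener's Tauberian theorem states that a closed translation-invariant subspace of $L^1(\mathbb R)$ whose Fourier transforms have no common zero is the whole space \citep[Theorem~9.4]{Rudin1991}. So $\mathcal K$ contains $k(u)=\e^{-u}\ind{u\ge0}$. For this function the convolution counts words:
\begin{equation}
\label{count}
n(x)=(k*\mu)(x)=\frac{\#\{w:x_w\le x\}}{w_0\e^x}\;,\qquad\int_0^C|n(x)-1|\,\dd x=o(C)\;.
\end{equation}

It remains to pass from counts to frequencies. Put $\xi_w=\ln(w/w_0)$, so that $\xi_w-x_w=\ln(Cw\phi_w)$. Fix $\theta>0$. Among the positive integers $w$ with $2\theta\le\xi_w\le C-2\theta$, call $w$ \emph{bad} if $|\xi_w-x_w|>2\theta$, and \emph{good} otherwise. Recall that $x_w$ is nondecreasing in $w$. If $x_w<\xi_w-2\theta$, then $n\ge\e^\theta$ on $[\xi_w-2\theta,\xi_w-\theta]$. If $x_w>\xi_w+2\theta$, then $n\le\e^{-\theta}$ on $[\xi_w+\theta,\xi_w+2\theta]$. For any $x$, the sum of $1/w$ over ranks with $|\xi_w-x|\le2\theta$ is at most $1+4\theta$. Consequently,
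\begin{equation}
\theta(1-\e^{-\theta})\sum_{w\ {\rm bad}}\frac1w\le(1+4\theta)\int_0^C|n(x)-1|\,\dd x=o(C)\;.
\end{equation}

The sum of $\psi_w$ over good ranks is therefore $1-o(1)$, and on these ranks $\phi_w\ge\e^{-2\theta}\psi_w$. Since $\theta$ is arbitrary, $\sum_w\min\{\phi_w,\psi_w\}\to1$. As $\sum_w\phi_w=1$ and $\sum_w\psi_w\to1$, this proves (\ref{zipf}). \qed

\section{Optimal lexicons: longer memory}
\label{app:long}

Here we prove Theorem~\ref{thm:long}. For a lexicon learnable in time $T$, let $\sigma(x)$ be the total frequency of the words with $\phi_w\le T^{-x}$. By (\ref{heard}), $\sigma$ vanishes beyond $1+o(1)$, so
\begin{equation}
\frac H{\ln T}=\int_0^\infty\sigma(x)\,\dd x=\int_0^1\sigma(x)\,\dd x+o(1)\;.
\end{equation}
Since $\phi_w\le1/w$, and fewer than $T^x$ words precede rank $\lceil T^x\rceil$, we also have
\begin{equation}
\label{ranks}
\sigma(x+\theta)-T^{-\theta}\le S_{\lceil T^x\rceil}\le\sigma(x)\qquad(\theta>0)\;.
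\end{equation}

Fix $x$ with $1-\ell<x<1$. If $\sigma(x)>0$, let $w$ be the first word with $\phi_w\le T^{-x}$, so that $S_w=\sigma(x)$. Theorem~\ref{thm:general} gives $\Theta\le KC^3T$. Since $2x-\lambda>1$, the quantity $\kappa/\phi_w^2\ge T^{2x-\lambda}$ exceeds this bound for large $T$. Hence $\e^{CS_w}/\phi_w\le KC^3T$, and so $\sigma(x)\le f(x)+o(1)$. For $x<1-\ell$ this inequality is trivial. We obtain the bound on $S_{\lceil T^x\rceil}$ from (\ref{ranks}), and by bounded convergence
\begin{equation}
\frac{H}{\ln T}\le\int_0^1f(x)\,\dd x+o(1)=1-\ell+\frac{\ell^2}{2c}+o(1)\;.
\end{equation}
If equality holds up to $o(1)$, then $\sigma\to f$ in $L^1[0,1]$. As $\sigma$ is monotone, it converges at every continuity point of $f$ in $(0,1)$. Then (\ref{ranks}) gives $S_{\lceil T^x\rceil}\to f(x)$.

To attain the bound, fix $\theta\in(0,\frac12)$ and put $J=\lfloor T^{1-\theta}\rfloor$ and $j_0=\lceil JT^{-\ell}\rceil$. For $j_0\le j<J$, include a word of frequency $C^{-1}\ln(1+1/j)$. The sum of these frequencies is at most $\ell/c\le1$ and tends to $\ell/c$. Share the remaining probability equally among the words with $j<2j_0$. The frequencies decrease with $j$ and lie between $1/(2Cj)$ and $3/j$, so
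\begin{equation}
\frac H{\ln T}\to\Big(1-\frac\ell c\Big)(1-\theta-\ell)+\frac\ell c\Big(1-\theta-\frac\ell2\Big)=1-\theta-\ell+\frac{\ell^2}{2c}\;.
\end{equation}

For $j\ge2j_0$, the words from $j$ onwards have total frequency $C^{-1}\ln(J/j)$, so the term for $j$ in (\ref{Theta}) is at most $2CJ$. For $j<2j_0$, the term is at most $4Cj_0\min\{\e^C,1+4C\kappa j_0\}$. This is at most $T^{1-\theta+o(1)}$, using the first entry of the minimum when $\ell=c$ and the second when $\ell=(1-\lambda)/2$. Finally, $a_1\to0$ and $\kappa\le C^{-3}$ for large $T$. By Theorem~\ref{thm:general}, the passive learner learns this lexicon in time $T$. Letting $\theta\to0$ sufficiently slowly completes the proof. \qed

\end{document}
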